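\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\mathbf{e}}
\title{Exponential stability of elastic systems\\ with a moving local Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A fixed Kelvin--Voigt patch with a sharp edge does not stabilize an elastic body exponentially. We show that a patch whose edge moves can do so. We treat scalar waves and linear elasticity in any dimension. The motion of the edge is smooth, periodic and subsonic, and satisfies a finiteness condition which holds, for instance, when the patch alternately grows and shrinks. Given a unique continuation property, exponential stability is equivalent to an observability inequality for the clamped elastic part, weighted by the speed of the edge. For the wave equation without contacts of infinite order, it is equivalent to a geometric condition: every ray must strike the edge, nondiffractively, at a point which is moving. For a transmission bar, and for a homogeneous body with a viscoelastic coating, a sufficiently slow pulsation of small amplitude $\eps$ gives $E(t)\le 2e^{-c\eps t}E(0)$, and the time scale $1/\eps$ is optimal.
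\end{abstract}

\section{Introduction}

In a Kelvin--Voigt material the stress has an elastic part, proportional to the strain, and a viscous part, proportional to the strain rate. If only a patch of an elastic body obeys this law, the viscosity jumps at the edge of the patch. Fast vibrations then find the patch almost rigid, and are reflected before they can be damped. We study what happens when the edge moves. The material stays in place. What moves is the region where the viscosity is switched on, as in a material whose viscosity is governed by an external field.

Let $\Omega\subset\R^d$, $d\ge1$, be a smooth bounded connected open set, and let $\omega(t)\subset\Omega$ be the patch at time $t$. We denote its edge by $\Gamma(t)$, the unit normal pointing out of the patch by $n$, and the normal velocity of the edge by $V$. Thus $V>0$ where the patch advances. The displacement satisfies
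\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u-\dv\big(A\nabla u+\chi_{\omega(t)}D\nabla\dot u\big)=0&\text{in }(0,+\infty)\times\Omega,\\[2pt]
{[\nabla u]}=0&\text{on the part of $\Gamma(t)$ where }V>0,\\[2pt]
u=0&\text{on }(0,+\infty)\times\partial\Omega,\\[2pt]
u(0)=u^0,\quad\dot u(0)=u^1&\text{in }\Omega,
\end{array}\right.
\end{equation}
where brackets denote the jump across the edge. Either $u$ is scalar and the strain is $\st(u)=\nabla u$, or $u$ has values in $\R^d$ and $\st(u)=\frac12(\nabla u+\nabla u^{\top})$. The tensors $A(x)$ and $D(x)$ are symmetric, bounded and measurable. They act on $\nabla u$ through $\st(u)$, and are uniformly positive definite on strains. The second line of \eqref{sys} says that a material point keeps its strain when the patch reaches it. We shall see that this condition is forced by the vanishing viscosity limit.

The energy is
\[
E(t)=E(u;t)=\frac12\int_\Omega\big(|\dot u|^2+A\nabla u:\nabla u\big)\,dx .
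\]
We shall prove that $E(s)-E(t)=\cD(u;s,t)$ for $s\le t$, where
\begin{equation}\label{diss}
\cD(u;s,t)=\int_s^t\!\!\int_{\omega(t')}D\nabla\dot u:\nabla\dot u\,dx\,dt'+\frac12\int_s^t\!\!\int_{\Gamma(t')}|V|\,Kj\cdot j\,dS\,dt',
\end{equation}
$j=[\partial_nu]$, and $K$ is a positive definite matrix. The last term is a loss at the receding edge, which has no counterpart for a fixed patch.

For a fixed patch, K.~Liu and Z.~Liu \cite{LL} found that the transversal vibrations of a beam are exponentially stable and that the longitudinal ones are not. For smooth data the latter decay like $t^{-2}$ in the energy norm \cite{LR1}. Hassine \cite{Ha} asked whether a patch on an arbitrary subinterval is strong enough to stabilize a transmission bar exponentially, and showed that the sharp rate is again $t^{-2}$. In higher dimensions exponential stability also fails \cite{MR}. There Burq and Sun \cite{BS1} obtained the rate $t^{-1}$ under geometric control, and proved it optimal for a coated ball; see also \cite{Bu}. Exponential decay has been recovered by making the viscosity vanish regularly at the edge \cite{LR2,BS2,HLZ}.

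We ask whether exponential decay can be obtained while keeping the edge sharp. It can, if the edge moves. A reflected wave exerts a pressure on the edge, and energy is lost whichever way the edge moves against or away from this pressure. An advancing patch absorbs strained material, and a receding one leaves a jump of strain behind it. Unlike the loss at a fixed edge, this loss does not decrease with the frequency.

Our results concern smooth periodic motions satisfying the hypotheses (H1) and (H2) of Section~\ref{sec2}. The first says that the edge is subsonic and that $A$ is smooth where the edge passes. The second is a finiteness condition. It allows every patch which alternately grows and shrinks, but excludes the rigid translation of a ball when $d\ge2$.
\begin{itemize}
\item Under a unique continuation hypothesis, \eqref{sys} is exponentially stable if and only if the elastic part, clamped along the edge, is observable from the edge with the weight $|V|$, up to a compact remainder (Theorem~\ref{crit}). The criterion does not involve $D$.
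\item For the wave equation without contacts of infinite order, exponential stability holds if and only if every ray strikes a moving point of the edge, nondiffractively, within a fixed time (Theorem~\ref{geo}). For example, a coated ball of radius $1+\eps\cos\lambda t$ in dimension $d\ge2$, with $\eps$ small, is exponentially stable exactly when $\lambda<\pi/2$.
\item For the bar of \cite{Ha} with a piecewise constant modulus, and for a homogeneous elastic body of any shape inside a coating, a sufficiently slow pulsation of small amplitude $\eps$ produces uniform decay on the time scale $1/\eps$ (Theorem~\ref{slow}). This scale is optimal.
\end{itemize}
Fourth order equations are not considered here.

We know of no earlier work on a Kelvin--Voigt patch with a moving edge. Moving observation regions for the wave equation are studied in \cite{LLTT}, and moving controls for viscoelastic equations in \cite{CRZ}. In those papers the motion brings the active region to places that it would otherwise miss. Here the patch may already meet every ray, and the motion changes the reflection itself. Exceptional periods, like those in our examples, occur for on-off feedbacks \cite{MV}. For waves in moving domains we refer to \cite{CB,BC,Sh}, and for the selection of boundary conditions by vanishing viscosity to \cite{BR}.

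Since the problem depends on time, resolvent criteria are not available. Our main tool is a comparison between solutions of \eqref{sys} and clamped solutions, based on an exact energy identity. The geometric condition then comes from the theory of Bardos, Lebeau and Rauch \cite{BLR}, in the form given by Burq and G\'erard \cite{BG}.

In Section~\ref{sec2} we prove well-posedness and the two characterizations of exponential stability. In Section~\ref{sec3} we obtain the decay rate for small pulsations and show that its order is optimal.

\section{General periodic motion}\label{sec2}

Let $\mathcal H=H^1_0(\Omega)\times L^2(\Omega)$, normed by the energy, and let $c_*>0$ be such that
\begin{equation}\label{coer}
c_*^2\int_\Omega|\nabla u|^2\le\int_\Omega A\nabla u:\nabla u\qquad\text{for all }u\in H^1_0(\Omega).
\end{equation}
The patch is $\omega(t)=\{\varphi(t,\cdot)<0\}$, where $\varphi$ is smooth on $\R\times\overline\Omega$ and $\tau$-periodic in $t$. The edge $\Gamma(t)=\{\varphi(t,\cdot)=0\}$ is nonempty and does not meet $\partial\Omega$, and $\nabla\varphi\ne0$ on it. Thus $n=\nabla\varphi/|\nabla\varphi|$ and $V=-\dot\varphi/|\nabla\varphi|$. The elastic part is $\Omega_e(t)=\{\varphi(t,\cdot)>0\}$. In space-time we put
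\[
Q=\{\varphi<0\},\qquad P=\{\varphi>0\},\qquad\Sigma=\{\varphi=0\}.
\]
A subscript $I$ restricts these sets to $t\in I$, and a subscript $T$ to $0<t<T$. Integrals over $\Sigma$ are taken with respect to $dS\,dt$. A \emph{stay} of a point $x$ is a connected component of $\{t:x\in\omega(t)\}$. We assume throughout:
\begin{itemize}
\item[(H1)] $|V|<c_*$, and $A$ is smooth on the closure of an open set $\cU\Subset\Omega$ which contains every $\Gamma(t)$.
\item[(H2)] There is a finite set $\mathcal T$ such that every stay of every point meets $\mathcal T+\tau\Z$.
\end{itemize}
Hypothesis (H2) holds if a period splits into finitely many intervals on each of which $\omega(t)$ is monotone. It also holds if the lengths of the stays are bounded below.

On $\Sigma$ define $K\xi=A(\xi\otimes n)n-V^2\xi$. Testing \eqref{coer} with oscillating functions gives $K\ge c_*^2-V^2>0$. We write
\[
\partial u=(\dot u,\nabla u),\qquad W=\tfrac12A\nabla u:\nabla u,\qquad L=W-\tfrac12|\dot u|^2,\qquad\sigma=A\nabla u+\chi_QD\nabla\dot u .
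\]
For a bounded open interval $I$, let $\cX(I)$ be the space of functions $u\in L^\infty(I;H^1_0)$ such that $\dot u\in L^\infty(I;L^2)$, $\nabla\dot u\in L^2(Q_I)$, and
\[
\ddot u-\dv\sigma=-f\,\delta_\Sigma\qquad\text{for some }f\in L^2_{\loc}(\Sigma_I).
\]
For such $u$, the pair $(u,\dot u)$ is weakly continuous in $\mathcal H$. Traces from $P$ and from $Q$ carry the signs $+$ and $-$. The field $(-\dot u,\sigma)$ is divergence free on each side of $\Sigma$. Hence the fluxes $\cN^\pm=(\sigma n+V\dot u)^\pm$ exist in $H^{-1/2}_{\loc}$, and $f=\cN^+-\cN^-$.

Since $K$ is invertible, $\Sigma$ is noncharacteristic for the equation in $P$, so $\partial u^+\in H^{-1/2}_{\loc}$. On the other side $\dot u^-\in L^2(\Sigma_I)$. Moreover $\nabla u$ is $H^1$ in time in $Q$, so it has a trace where $V\ne0$. The tangential derivatives of $u$ do not jump, so on $\{V\neq0\}$ we have
\begin{equation}\label{jump}
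[\nabla u]=j\otimes n,\qquad[\dot u]=-Vj,\qquad\text{where }j=j_u=\partial_nu^+-\partial_nu^- .
\end{equation}
A \emph{solution} of \eqref{sys} is a function which lies in $\cX(0,T)$ for every $T$, takes the initial data, and has $f=0$ on $\Sigma$ and $j=0$ on $\{V>0\}$.

\begin{pro}\label{wp}
For every $(u^0,u^1)\in\mathcal H$, problem \eqref{sys} has a unique solution. It satisfies $(u,\dot u)\in C([0,+\infty);\mathcal H)$ and $E(s)-E(t)=\cD(u;s,t)$ for $0\le s\le t$. It is the weak limit, as $\eta\downarrow0$, of the solutions $u^\eta$ of the Dirichlet problem with the same data and with stress $\sigma^\eta=A\nabla u^\eta+\chi_QD\nabla\dot u^\eta+\eta\nabla\dot u^\eta$.
\end{pro}

\begin{proof}
The proof rests on two identities, which will also be used later. We write $Xu=(X\cdot\nabla)u$.

\begin{lem}\label{ident}
If $u\in\cX(I)$, then $|V|^{1/2}\partial u^\pm\in L^2_{\loc}(\Sigma_I)$, and in the sense of distributions on $I$
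\begin{equation}\label{en}
\dot E=-\int_{\omega(t)}D\nabla\dot u:\nabla\dot u+\int_{\Gamma(t)}\Big(\tfrac12VKj\cdot j-f\cdot\dot u^-\Big).
\end{equation}
Let $X(t,x)\in\R^d$ be Lipschitz and supported in $\R\times\cU$, with $X=\kappa n$ on $\Sigma$ and $\kappa=O(|V|)$. Then
\begin{equation}\label{rel}
\frac d{dt}\int_{\Omega_e(t)}\dot u\cdot Xu=\int_{\Omega_e(t)}R_X-\int_{\Gamma(t)}\kappa\Big(\tfrac12Kj\cdot j+q\Big),
\end{equation}
where $|R_X|\le C|\partial u|^2$ and $|q|\le C|\partial u^-|(|j|+|\partial u^-|)$. The constant $C$ depends on $X$ only through its Lipschitz norm.

Finally, let $w$ have bounded energy, vanish in $Q$, and satisfy $\ddot w=\dv A\nabla w$ in $P$. Then $\partial_nw:=\partial_nw^+\in L^2_{\loc}(\Sigma_I)$, and $w\in\cX(I)$ with $j=\partial_nw$ and $f=K\partial_nw$. For $w$, \eqref{rel} holds with $q=0$ and with no restriction on $\kappa$.
\end{lem}

\begin{proof}
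\emph{Step 1. Traces from the patch.} The area formula reads
\begin{equation}\label{area}
\int_{\Sigma_I}|V|F=\int_\Omega\ \sum_{t\in I,\ x\in\Gamma(t)}F(t,x)\,dx .
\end{equation}
By Sard's theorem, for almost every $x$ each time in this sum is a transversal crossing, and so is an end of exactly one stay. Shrink $I$ slightly. By (H2), each stay which meets $I$ contains a point $t_*$ of the finite set $((\mathcal T+\tau\Z)\cap I)\cup\partial I$. Integrating $\nabla\dot u$ from $t_*$ to the ends of the stay, we get
\[
\int_{\Sigma_I}|V||\nabla u^-|^2\le C\sum_{t_*}\|\nabla u(t_*)\|^2_{L^2(\Omega)}+C\|\nabla\dot u\|^2_{L^2(Q_I)}<+\infty .
\]
Next, extend $V$ smoothly and integrate $\partial_t(\phi V|F|^2)$ over $Q$, where $\phi$ is a cutoff in time. This gives, for $I'\Subset I$,
\begin{equation}\label{tr}
\int_{\Sigma_{I'}}V^2|F^-|^2\le C\big(\|F\|^2_{L^2(Q_I)}+\|\dot F\|^2_{L^2(Q_I)}\big).
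\end{equation}
Let $g=u|_\Sigma$, and let $Y=\partial_t+V\partial_n$, which is tangent to $\Sigma$. Approximate $u$ locally in $Q$ by translation and convolution, and apply \eqref{tr} to the gradients. We find that
\begin{equation}\label{Yg}
Yg=\dot u^-+V\partial_nu^-
\end{equation}
as distributions on the whole of $\Sigma$, the last term being zero on $\{V=0\}$.

\emph{Step 2. Regularization.} Away from $\Sigma$ the local forms of \eqref{en} and \eqref{rel} are classical. One mollifies in $t$ for the first, and in all variables for the second. By a partition of unity, it remains to test them with a function $\phi$ supported in a chart where $P=\{x_d>\gamma(t,x')\}$.

Use the coordinates $y=(t,x')$ and $r=x_d-\gamma$. Let $J_\delta$ be convolution in $y$ with an even mollifier of width $\delta$, and put $u_\delta=J_\delta u$. Solve the equation in $P$ for $\partial_r^2u$ and apply Friedrichs' lemma. Locally, up to the boundary of $P$, we get $u_\delta\in H^2$, $u_\delta\to u$ in $H^1$, and $\ddot u_\delta-\dv A\nabla u_\delta\to0$ in $L^2$.

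We need three local facts on $\Sigma$.
\begin{itemize}
\item[(a)] If $F\in H^{-1/2}$ and $a$ is smooth, then $J_\delta(aF)-aJ_\delta F\to0$ in $H^{1/2}$.
\item[(b)] If $F\in H^{-1/2}$ and $|V|^{1/2}F\in L^2(\{V\ne0\})$, then $(|V|+\delta)^{1/2}J_\delta F\to|V|^{1/2}F$ in $L^2$.
\item[(c)] If $F$ is a function and $|V|^{1/2}F\in L^2$, then $(|V|+\delta)^{-1/2}J_\delta(VF)\to\operatorname{sgn}(V)|V|^{1/2}F$ in $L^2$.
\end{itemize}
The limits in (b) and (c) are zero on $\{V=0\}$. Fact (a) is again Friedrichs' lemma. The weight $|V|+\delta$ varies by a bounded factor on balls of radius $\delta$. By uniform boundedness and density, this proves (c), and also proves (b) on the set $\{|V|>C\delta\}$ for $C$ large. On the remaining set we use $\delta^{1/2}\|J_\delta F\|_{L^2}\to0$, which holds for every $F\in H^{-1/2}$. By (a), the trace of any first order derivative of $u_\delta$ differs from the mollified trace by $o(1)$ in $H^{1/2}$.

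\emph{Step 3. Proof of \eqref{rel}.} For regular functions,
\begin{gather*}
\partial_t(\dot u\cdot Xu)-\dv(Xu\cdot A\nabla u-LX)=(\ddot u-\dv A\nabla u)\cdot Xu+R_X,\\
R_X=\dot u\cdot\dot Xu+(\dv X)L-A\nabla u:(\nabla u\,\nabla X)+\tfrac12(XA)\nabla u:\nabla u .
\end{gather*}
Integration over $\Omega_e(t)$ gives \eqref{rel} with the boundary term $-\int\kappa(\cN^+\cdot\partial_nu^+-L^+)$. If two gradients are related by \eqref{jump}, expanding $L^-$ gives $L^-=L^+-\cN^+\cdot j+\frac12Kj\cdot j$. That is,
\begin{equation}\label{alg}
\cN^+\cdot\partial_nu^+-L^+=\tfrac12Kj\cdot j+q,\qquad q=\cN^+\cdot\partial_nu^--L^- .
\end{equation}
Apply this to $\partial u_\delta$ and to the gradient with the same tangential part and zero normal part. The boundary integrand for $u_\delta$ becomes $\frac12K\partial_nu_\delta\cdot\partial_nu_\delta+O(|\nabla_\Sigma J_\delta g|^2)$.

Now take $\kappa=\phi|V|$ with $\phi\ge0$. By Step 1 and (b), $\int\phi|V||\partial_nu_\delta|^2$ is bounded. Hence $|V|^{1/2}\partial u^+\in L^2_{\loc}$. We can then pass to the limit by (b) whenever $\kappa=O(|V|)$, and \eqref{alg} gives \eqref{rel}. If $u$ vanishes in $Q$, then $g=0$, and the choice $\kappa=\phi$ proves the assertions about $w$.

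\emph{Step 4. Proof of \eqref{en}.} Let $\mathcal E=W+\frac12|\dot u|^2$. The energy identity for $u_\delta$ in $P$ gives
\[
\int_P(-\mathcal E\dot\phi+\dot u\cdot\sigma\nabla\phi)=-\lim_{\delta\to0}\int_\Sigma\phi\Big(\cN(u_\delta)\cdot Yu_\delta-V\big(\cN(u_\delta)\cdot\partial_nu_\delta-L(u_\delta)\big)\Big).
\]
By (a) and \eqref{Yg}, we may replace $\cN(u_\delta)\cdot Yu_\delta$ by $J_\delta\cN^+\cdot\big(J_\delta\dot u^-+J_\delta(V\partial_nu^-)\big)$. Then (b), (c) and \eqref{alg} give
\begin{equation}\label{sideP}
\int_P(-\mathcal E\dot\phi+\dot u\cdot\sigma\nabla\phi)=-\lim_{\delta\to0}\int_\Sigma\phi\,J_\delta\cN^+\cdot J_\delta\dot u^-+\int_\Sigma\phi V\big(\tfrac12Kj\cdot j-L^-\big).
\end{equation}
In $Q$ we use Green's formula $\int_Q(-\dot u\cdot\dot\psi+\sigma:\nabla\psi)=\langle\cN^-,\psi\rangle$ with $\psi=J_\delta(\phi J_\delta\dot u)$. Here $\nabla\psi\to\nabla(\phi\dot u)$ in $L^2(Q)$. In the chart, $\partial_t=\partial_{y_0}-\dot\gamma\,\partial_r$. The derivative $\partial_{y_0}$ contributes $\frac12\int\partial_{y_0}\phi\,|J_\delta\dot u|^2$ to $\int\dot u\cdot\dot\psi$, and the term with $\partial_r$ converges. Therefore
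\[
\int_Q\big(-\tfrac12|\dot u|^2\dot\phi+\sigma:\nabla(\phi\dot u)\big)=\lim_{\delta\to0}\int_\Sigma\phi\,J_\delta\cN^-\cdot J_\delta\dot u^--\frac12\int_\Sigma\phi V|\dot u^-|^2 .
\]
Integration along the stays, which Step 1 justifies, gives
\[
-\int_QW\dot\phi=\int_Q\phi\,A\nabla u:\nabla\dot u+\int_\Sigma\phi VW^- .
\]
Add these two formulas to \eqref{sideP}. The terms in $L^-$ cancel, and $J_\delta f\cdot J_\delta\dot u^-\to f\cdot\dot u^-$ in $L^1_{\loc}$. This is the local form of \eqref{en}.
\end{proof}

\emph{Uniqueness.} Extend a solution with zero data by zero to earlier times. By \eqref{en} its energy is nonincreasing, so it vanishes.

\emph{Existence.} Galerkin's method gives $u^\eta$, and
\[
E(u^\eta;t)+\int_{Q_t}D\nabla\dot u^\eta:\nabla\dot u^\eta+\eta\int_0^t\!\!\int_\Omega|\nabla\dot u^\eta|^2=E(0).
\]
By Korn's inequality, $\nabla\dot u^\eta$ is bounded in $L^2(Q_T)$. A weak limit $u$ therefore lies in $\cX(0,T)$, takes the data, and satisfies $f=0$ and $E(u;t)\le E(0)$.

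We must check that $j=0$ near a point where $V>0$. There $P=\{t<\theta(x)\}$ with $\nabla\theta=n/V$, and we regard $n$, $V$ and $K$ as functions of $x$. Use the coordinates $s=t-\theta(x)$ and $x$, and mark with a tilde the derivatives at fixed $s$. The quantities
\[
G=\widetilde\nabla u^\eta=\nabla u^\eta+\dot u^\eta\otimes\nabla\theta,\qquad H=\dot u^\eta+\sigma^\eta\nabla\theta
\]
satisfy $\partial_sG=\widetilde\nabla\dot u^\eta$ and $\partial_sH=\widetilde{\dv}\,\sigma^\eta$. So they are bounded in $H^1_s(H^{-1}_x)$.

Put $m^\eta=\partial_nu^\eta$. For $s<0$, the difference $VH-(Km^\eta+\eta\partial_sm^\eta)$ is a linear function of $G$ with smooth coefficients. Hence $Km^\eta+\eta\partial_sm^\eta$ is bounded in $H^1_s(H^{-1}_x)$ on this side. It is thus equicontinuous up to $s=0$, and it converges weakly to $K\partial_nu$. For $s>0$, $m^\eta$ is bounded in $H^1_s(L^2_x)$, so $m^\eta|_{s=0}\rightharpoonup\partial_nu^-$.

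The rescaled functions $M^\eta(\zeta)=m^\eta|_{s=\eta\zeta}$ satisfy $\|\partial_\zeta M^\eta\|_{L^2}^2=\eta\|\partial_sm^\eta\|_{L^2}^2\le E(0)$. A weak limit $M$ then satisfies
\[
M'+KM=K\partial_nu^+\quad\text{for }\zeta<0,\qquad M(0)=\partial_nu^-,\qquad M'\in L^2 .
\]
Thus $M'=Ke^{-\zeta K}j$, which is square integrable on $(-\infty,0)$ only if $j=0$.

\emph{Continuity.} Weak continuity and the bound $E(t)\le E(0)$ show that $E$ is right continuous at $0$. Restarting from any later time and using uniqueness, we see that $E$ is right continuous everywhere. Hence \eqref{en} can be integrated between any two times, which gives the energy identity. In particular $E$ is continuous, so weak continuity improves to strong continuity.
\end{proof}

A \emph{clamped solution} is a function $w$ with $(w,\dot w)$ continuous in $\mathcal H$, which vanishes in $Q$ and solves $\ddot w=\dv A\nabla w$ in $P$. Data in $H^1_0(\Omega_e(s))\times L^2(\Omega_e(s))$ determine a unique clamped solution for all times, and its energies at the times of a bounded interval are comparable. This is the classical theory of waves in a moving domain (compare \cite{CB}). Indeed, take a smooth field $X$ supported in $\R\times\cU$, with $X=Vn$ on $\Sigma$ and $|X|<c_*$. Its flow turns $P$ into a cylinder, and the problem into a variational hyperbolic problem with the coercive form $\int(A\nabla w:\nabla w-|Xw|^2)$. Lemma~\ref{ident}, with $\kappa=1$, gives
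\begin{equation}\label{clamp}
\frac d{dt}E(w;t)=\frac12\int_{\Gamma(t)}VK\partial_nw\cdot\partial_nw,\qquad\int_{\Sigma_T}|\partial_nw|^2\le C(1+T)\sup_{[0,T]}E(w;\cdot).
\end{equation}

We shall use the following two conditions.
\begin{itemize}
\item[(U)] If a finite energy solution of $\ddot u=\dv A\nabla u$ in $\Omega$, with $u=0$ on $\partial\Omega$, satisfies $\st(\dot u)=0$ in $Q\cap\{t>0\}$, then $u=0$.
\item[(O)] There are $T$ and $C$ such that every clamped solution satisfies
\[
E(w;0)\le C\int_{\Sigma_T}|V|\,|\partial_nw|^2+C\int_0^T\!\!\int_\Omega|w|^2 .
\]
\end{itemize}
Condition (U) holds if all the $\omega(t)$ contain a fixed ball $B$ and no eigenfunction of $-\dv A\nabla$ vanishes on $B$. Indeed, time averages show that each spectral component of $u$ has zero strain in $B$, and the eigenvalue equation then makes it vanish in $B$. The requirement on eigenfunctions is met if $d=1$, if $A$ is constant, or if $u$ is scalar and $A$ is Lipschitz.

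\begin{thm}\label{crit}
Assume {\rm(H1)} and {\rm(H2)}. If {\rm(O)} and {\rm(U)} hold, then \eqref{sys} is exponentially stable: there are $C,c>0$ such that every solution satisfies
\[
E(t)\le Ce^{-ct}E(0)\qquad\text{for all }t\ge0 .
\]
If {\rm(O)} fails, then for every $t>0$ the supremum of $E(t)/E(0)$ over nonzero solutions equals $1$.
\end{thm}

\begin{proof}
We begin with a compactness lemma.

\begin{lem}\label{comp}
Let $u_k$ be solutions whose data tend weakly to zero in $\mathcal H$, and let $T>0$.
\begin{itemize}
\item[\rm(i)] We have $u_k\to0$ in $C([0,T];L^2)$, $\dot u_k\to0$ in $L^2(Q_T)$, and $\dot u_k^-\to0$ in $L^2(\Sigma_T)$.
\item[\rm(ii)] If also $\cD(u_k;0,T)\to0$, then $\nabla u_k\to0$ in $L^2(Q_T)$, and $V\partial u_k^-\to0$ in $L^2_{\loc}(\Sigma_T)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The solutions tend weakly to zero, and Ascoli's theorem gives the first claim. By Korn's inequality $\nabla\dot u_k$ is bounded in $L^2(Q_T)$, and $\ddot u_k=\dv\sigma_k$ with $\sigma_k$ bounded in $L^2$. By the Aubin--Lions lemma, $\dot u_k\to0$ in $L^2_{\loc}(Q_T)$. The part of $Q_T$ within distance $\eta$ of its boundary contributes $O(\eta)$ to $\|\dot u_k\|^2_{L^2}$, because of the bounds on the energy and on $\nabla\dot u_k$. This proves the second claim. The third follows from $\|v\|^2_{L^2(\Gamma(t))}\le C\|v\|_{L^2(\omega(t))}\|v\|_{H^1(\omega(t))}$.

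(ii) By (i) and Korn's inequality, $\nabla\dot u_k\to0$ in $L^2(Q_T)$. Let $\psi\in C_c^\infty(0,T)$ be nonnegative with integral $1$. The average $\bar u_k=\int\psi u_k\,dt\in H^1_0(\Omega)$ solves
\begin{equation}\label{avg}
-\dv A\nabla\bar u_k=-\int\ddot\psi\,u_k\,dt+\dv\int\psi\,\chi_QD\nabla\dot u_k\,dt ,
\end{equation}
so $\bar u_k\to0$ in $H^1_0$. If $S\subset(0,T)$ is an interval contained in a stay of $x$, and $S$ contains the support of $\psi$, then
\begin{equation}\label{stay}
|\nabla u_k(t,x)-\nabla\bar u_k(x)|^2\le T\int_S|\nabla\dot u_k(t',x)|^2dt'\qquad\text{for }t\in\overline S .
\end{equation}
Truncate the stays to $(0,T)$ and fix $\eta>0$. Finitely many functions $\psi$ serve for all stays of length at least $\eta$. So $\nabla u_k\to0$ in $L^2$ on the part of $Q_T$ formed by these stays. By (H2), the shorter stays lie within $\eta$ of a fixed finite set of times. They contribute $O(\eta)$, since the energy is bounded. Hence $\nabla u_k\to0$ in $L^2(Q_T)$. The last claim follows from \eqref{tr} and (i).
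\end{proof}

We shall compare a solution $u$ with a clamped solution $w$. The difference $z=u-w$ lies in $\cX$, equals $u$ in $Q$, and has
\[
j_z=j_u-\partial_nw,\qquad f=-K\partial_nw .
\]

\emph{Necessity of {\rm(O)}.} Let $w_k$ be clamped solutions whose data tend weakly to zero, and let $u_k$ be the solutions with the same data. Then $z_k$ has zero data, and $j_{z_k}=-\partial_nw_k$ where $V>0$. By \eqref{en},
\begin{multline*}
\int_{Q_T}D\nabla\dot u_k:\nabla\dot u_k+\frac12\int_{\Sigma_T\cap\{V<0\}}|V|Kj_{z_k}\cdot j_{z_k}\\
\le\frac12\int_{\Sigma_T\cap\{V>0\}}VK\partial_nw_k\cdot\partial_nw_k+\int_{\Sigma_T}K\partial_nw_k\cdot\dot u_k^- .
\end{multline*}
The last term tends to zero, by \eqref{clamp} and Lemma~\ref{comp}(i). Since $j_{u_k}=j_{z_k}+\partial_nw_k$, we obtain
\begin{equation}\label{upper}
\cD(u_k;0,T)\le\int_{\Sigma_T}|V|K\partial_nw_k\cdot\partial_nw_k+o(1).
\end{equation}
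If (O) fails, then for every $T$ there are $w_k$ with $E(w_k;0)=1$ for which both integrals in (O) tend to zero. Their data tend weakly to zero, because $w_k\to0$ in $L^2$. So \eqref{upper} gives $E(u_k;T)\to1$.

\emph{Sufficiency.} Suppose that \eqref{sys} is not exponentially stable. By periodicity, the evolution operator from $0$ to $k\tau$ then has norm $1$ for every integer $k\geq1$. So there are solutions with
\begin{equation}\label{contra}
E(u_k;0)=1,\qquad\cD(u_k;0,k\tau)\le1/k .
\end{equation}
Any weak limit has $\st(\dot u)=0$ in $Q\cap\{t>0\}$. It therefore solves the undamped equation, and vanishes by (U). Thus Lemma~\ref{comp} applies on every bounded interval.

After extracting a subsequence, we find $s\in(0,\tau)$ such that $(u_k(s),\dot u_k(s))\to0$ in $H^1(\omega(s))\times L^2(\omega(s))$. Extend these restrictions to data which tend to zero in $\mathcal H$, and subtract them from $(u_k(s),\dot u_k(s))$. This gives the data at time $s$ of a clamped solution $w_k$, and $z_k=u_k-w_k$ satisfies $E(z_k;s)\to0$.

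For a field $X$ as in Lemma~\ref{ident}, put $E_X(z)=E(z)+\int_{\Omega_e(t)}\dot z\cdot Xz$. By \eqref{coer}, $E_X$ is equivalent to $E$ if $\sup|X|<c_*$. Adding \eqref{en} and \eqref{rel}, we get
\begin{multline}\label{key}
\frac d{dt}E_X(z)+\frac12\int_{\Gamma(t)}(\kappa-V)Kj_z\cdot j_z\\
\le CE(z)+C\int_{\Gamma(t)}\Big(|\partial_nw||\dot u^-|+|\kappa||\partial u^-|\big(|j_z|+|\partial u^-|\big)\Big).
\end{multline}
Fix $b>0$ with $(1+b)\max|V|<c_*$. Let $0\le\vartheta\le1$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $\eta>0$ take
\[
\kappa=\vartheta(V/\eta)\,(V+b|V|).
\]
We can extend $\kappa n$ to a field $X$ whose Lipschitz norm is bounded independently of $\eta$, with $|X|\le(1+b)\max|V|$.

Let $I=(s,\tau+T)$, with $T$ as in (O). By \eqref{contra}, $\int_{\Sigma_I}|V||j_{u_k}|^2\to0$, and by \eqref{clamp}, $\partial_nw_k$ is bounded in $L^2(\Sigma_I)$. In particular $\int_{\Sigma_I}|V||j_{z_k}|^2$ is bounded. Since $\kappa$ vanishes where $|V|\le\eta$, Lemma~\ref{comp} shows that the last integral in \eqref{key} tends to zero in $L^1(I)$ for fixed $\eta$.

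On the left of \eqref{key}, we have $\kappa-V=b|V|$ where $|V|\ge2\eta$, and $|\kappa-V|\le C|V|$ everywhere. Moreover
\[
\int_{\Sigma_I\cap\{|V|\le2\eta\}}|V||j_{z_k}|^2\le2\int_{\Sigma_I}|V||j_{u_k}|^2+4\eta\int_{\Sigma_I}|\partial_nw_k|^2\le o(1)+C\eta .
\]
Gronwall's lemma now gives
\[
\limsup_{k\to\infty}\Big(\sup_IE(z_k;\cdot)+\int_{\Sigma_I}|V||j_{z_k}|^2\Big)\le C\eta
\]
with $C$ independent of $\eta$. So this limit is zero. It follows that $\int_{\Sigma_I}|V||\partial_nw_k|^2\to0$, and that $w_k=u_k-z_k\to0$ in $L^2$. By periodicity, (O) applies on $(\tau,\tau+T)$, and it gives $E(w_k;\tau)\to0$. Hence $E(u_k;\tau)\to0$, which contradicts \eqref{contra}.
\end{proof}

We now specialize to the wave equation, so $u$ is scalar, $A$ is the identity and $c_*=1$. A \emph{light ray} is a straight line in space-time travelled at unit speed. We assume that no light ray has a contact of infinite order with $\Sigma$ or with $\R\times\partial\Omega$. This is automatic if these surfaces are analytic.

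The \emph{generalized rays} of $P$ are the generalized bicharacteristics of Melrose and Sj\"ostrand \cite{MS}, \cite[Section 24.3]{Ho}. They follow light rays, are reflected at the boundary of $P$, and may glide along it. Under our assumption they form a continuous flow. A point where a generalized ray meets $\Sigma$ is \emph{diffractive} if the ray is tangent to $\Sigma$ there and the light ray with the same direction stays locally in $\overline P$. Otherwise it is \emph{nondiffractive}.

\begin{thm}\label{geo}
Assume {\rm(H1)} and {\rm(H2)}. Let $u$ be scalar, let $A$ be the identity, and suppose that there is no contact of infinite order. Then \eqref{sys} is exponentially stable if and only if
\begin{itemize}
\item[\rm(G)] there is $T$ such that every generalized ray of $P$ passes, at some time in $(0,T)$, through a nondiffractive point of $\Sigma$ at which $V\ne0$.
\end{itemize}
\end{thm}

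\begin{proof}
We use the propagation theorem and the lifting lemma for the Dirichlet problem \cite{MS,BLR}, in their form for defect measures \cite{GL,BG,BL}. These results are local. Near the boundary they concern operators $\partial_r^2-R(r,y,\partial_y)$ plus lower order terms, with time among the tangential variables $y$, so they apply to the timelike boundary of $P$. They say the following. Let $w_k$ be clamped solutions with bounded energy which tend weakly to zero. After extraction, $\partial w_k$ and $\partial_nw_k$ have microlocal defect measures $\mu$ and $\nu$. Each vanishes over an open set exactly when the corresponding sequence tends to zero in $L^2_{\loc}$ there. Moreover:
\begin{itemize}
\item[(P1)] the support of $\mu$ is a union of generalized rays;
\item[(P2)] $\nu$ is carried by the nondiffractive points of $\operatorname{supp}\mu$, and if $\nu$ vanishes over an open subset of $\Sigma$, then $\operatorname{supp}\mu$ has no nondiffractive point over that set.
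\end{itemize}

\emph{{\rm(G)} implies {\rm(O)}.} Otherwise there are $w_k\rightharpoonup0$ with $E(w_k;0)=1$ and $\int_{\Sigma_T}|V||\partial_nw_k|^2\to0$. Then $\nu$ vanishes over $\Sigma_T\cap\{V\ne0\}$. By (P1), (P2) and (G), we get $\mu=0$ for $0<t<T$. This is impossible, since $E(w_k;t)$ is bounded below on $[0,T]$.

\emph{{\rm(G)} implies {\rm(U)}.} Consider a generalized ray of the whole cylinder $\R\times\overline\Omega$. If it avoided $Q$ during $(0,T)$, it would be a generalized ray of $P$ meeting $\Sigma$ only at diffractive points, contrary to (G). By compactness, there is $\delta>0$ such that all these rays enter $Q'=\{\varphi<-\delta\}$ during $(0,T)$.

By \cite[Theorem 1.8]{LLTT}, the energy of a free Dirichlet wave $v$ is then bounded by $C\int_{Q'_{T'}}|\dot v|^2$ for any $T'>T$. The same holds after a shift by one period. If $u$ is as in (U), then $\partial_t^3u=\Delta\dot u=0$ in $Q\cap\{t>0\}$. Apply the shifted estimate to a mollification of $\ddot u$ in time, of small width. We get $\ddot u=0$, and hence $u=0$. Theorem~\ref{crit} now gives exponential stability.

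\emph{{\rm(O)} implies {\rm(G)}.} Suppose that (G) fails, and fix $T$. By periodicity there is a generalized ray $\gamma$ which has no nondiffractive point with $V\ne0$ for $-\tau<t<T+\tau$. Suppose first that $\gamma$ passes at time $0$ through a point $x_0\in\Omega_e(0)$, with direction $\xi_0$. Take the complex clamped solutions with data
\[
w_k(0)=k^{d/4-1}\phi\big(k^{1/2}(x-x_0)\big)e^{ik\xi_0\cdot x},\qquad\dot w_k(0)=-ik\,w_k(0),
\]
where $0\neq\phi\in C_c^\infty$. By (P1), $\mu$ is carried by $\gamma$. If instead $\gamma$ is on the boundary at time $0$, approximate it by rays of the first kind and take a diagonal sequence. By continuity of the flow, $\mu$ is again carried by $\gamma$.

In both cases $E(w_k;0)$ is bounded below and $w_k\to0$ in $L^2$. By (P2), $\int_{\Sigma_T}|V||\partial_nw_k|^2\to0$. So (O) fails, and by Theorem~\ref{crit} there is no uniform decay.
\end{proof}

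Here are two examples. Let $R(t)=1+\eps\cos\lambda t$, with $0<\eps<1$ and $\lambda>0$. The edge will be at rest exactly at the multiples of $\pi/\lambda$.

\emph{The string.} Let $\Omega=(0,2)$, $\omega(t)=(R(t),2)$ and $\eps\lambda<1$. Consecutive reflections at the edge satisfy $t_2-t_1=R(t_1)+R(t_2)$. Both can be times of rest only if
\[
\lambda\in\Big\{\Big(m-\frac12\Big)\pi,\ \frac{m\pi}{1+\eps},\ \frac{m\pi}{1-\eps}\ :\ m=1,2,\dots\Big\}.
\]
For each of these values there is a ray all of whose reflections at the edge occur at times of rest. So the string is exponentially stable exactly when $\lambda$ is outside this discrete set.

\emph{The coated ball.} Let $d\ge2$, $\Omega=B(0,2)$, $\Omega_e(t)=B(0,R(t))$ and $\eps(1+2\eps)\lambda^2<1$. Then $|x|^2-R(t)^2$ is strictly convex along light rays. So there are no diffractive points, and a light segment joining two points of $\Sigma$ lies in $P$ and is transversal at its ends. Gliding rays meet the set $\{V\ne0\}$.

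Suppose that $\lambda<\pi/2$. Two consecutive reflections at times of rest cannot be $\pi/\lambda$ apart, since the corresponding radii add up to $2$. They cannot be further apart either, since $2\pi/\lambda>2+2\eps$. So (G) holds. If $\lambda\ge\pi/2$, then $2\eps<\pi/\lambda\le2$, and there is a chord of length $\pi/\lambda$ joining the spheres of radii $1+\eps$ and $1-\eps$. By symmetry, the ray which starts along it at $t=0$ is always reflected at times of rest. Thus the system is exponentially stable if and only if $\lambda<\pi/2$.

\section{Small pulsating motion}\label{sec3}

Let $\omega$ be a fixed smooth patch whose edge $\Gamma$ is nonempty and does not meet $\partial\Omega$. Let $\varrho$ be the signed distance to $\Gamma$, negative in $\omega$. Let $h$ be smooth and $\tau$-periodic, with finitely many intervals of monotonicity in each period. For small $\eps>0$ we take
\[
\omega(t)=\{x\in\Omega:\varrho(x)<\eps h(t)\},\qquad\text{so that}\quad V=\eps\dot h(t).
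\]
We consider two configurations.
\begin{itemize}
\item[(A)] \emph{The transmission bar.} Here $\Omega=(0,\ell)$ and $\omega=(\alpha,\beta)$ with $0<\alpha<\beta<\ell$. The modulus $A=p>0$ is piecewise constant, with finitely many jumps, none of them at $\alpha$ or $\beta$.
\item[(B)] \emph{The coated body.} Here $A$ is constant, $\Omega\setminus\overline\omega$ is relatively compact in $\Omega$, and every component of $\omega$ touches $\partial\Omega$. The displacement is scalar or vector valued.
\end{itemize}
In both cases (H1), (H2) and (U) hold for small $\eps$. The domains converge smoothly as $\eps\to0$. So the constants in the Korn, trace and extension inequalities, and in \eqref{clamp} and \eqref{key}, are independent of $\eps$.

\begin{thm}\label{slow}
In configurations {\rm(A)} and {\rm(B)} there is $T_0$, depending only on $\Omega$, $\omega$ and $A$, with the following property. If $\dot h$ does not vanish on some interval of length greater than $T_0$, then there are $c,\eps_0>0$ such that, for $0<\eps<\eps_0$, every solution of \eqref{sys} satisfies
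\[
E(t)\le2e^{-c\eps t}E(0)\qquad\text{for all }t\ge0 .
\]
In particular this holds for $h(t)=\cos\lambda t$ with $0<\lambda<\pi/T_0$.
\end{thm}

\begin{proof}
The time $T_0$ is given by the next lemma, which uses the classical multipliers of \cite{Li,CZ}.

\begin{lem}\label{obs}
There is $T_0$ such that, for every bounded interval $J$ with $|J|>T_0$ and all small $\eps$, clamped solutions satisfy
\[
\sup_JE(w;\cdot)\le C\int_{\Sigma_J}|\partial_nw|^2 ,
\]
with $C$ independent of $\eps$.
\end{lem}

\begin{proof}
We find a function $\Phi(t)$, and a constant $T_0$ depending only on $\Omega$, $\omega$ and $A$, such that
\begin{equation}\label{vir}
|\Phi|\le\tfrac12T_0E(w),\qquad\dot\Phi\le-E(w)+C\int_{\Gamma(t)}|\partial_nw|^2 .
\end{equation}
In case (B) take $X=x$ and $\Phi=\int\dot w\cdot(Xw+\frac{d-1}2w)$. Since $A$ is constant and the tangential derivatives of $w$ vanish on $\Sigma$, the proof of \eqref{rel} applies with $\kappa=x\cdot n$. Here $R_X=(d-2)W-\frac d2|\dot w|^2$. Also $\frac d{dt}\int\dot w\cdot w=\int(|\dot w|^2-2W)$, and \eqref{vir} follows.

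In case (A) take $\Phi=\int m\,\dot w\,w'$, where, with $\operatorname{Var}$ denoting total variation,
\[
m(x)=x\exp\big(\operatorname{Var}_{[0,x]}\log p\big)\qquad\text{and}\qquad m(x)=(x-\ell)\exp\big(\operatorname{Var}_{[x,\ell]}\log p\big)
\]
to the left and to the right of the patch respectively. Where $p$ is constant, $R_X=-\frac12m'(\dot w^2+pw'^2)$ and $m'\ge1$. At a jump of $p$, the traces of $\dot w$ and $pw'$ are in $L^2_{\loc}$ by d'Alembert's formula, and they do not jump. Such a point contributes $-\frac12\big([m]\dot w^2+[m/p](pw')^2\big)$ to $\dot\Phi$. This is nonpositive, because $m$ and $m/p$ are nondecreasing on each side of the patch. The ends $0$ and $\ell$ contribute nothing, so \eqref{vir} holds.

Integrate \eqref{vir} over $J$. By \eqref{clamp}, the oscillation of $E(w)$ on $J$ is at most $C\eps\int_{\Sigma_J}|\partial_nw|^2$. Hence $(|J|-T_0)\sup_JE(w)\le C\int_{\Sigma_J}|\partial_nw|^2$.
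\end{proof}

By periodicity, it suffices to find a large integer $k$ such that $\cD(u;0,k\tau)\ge(\eps/k)E(u;0)$ for all $0<\eps<1/k$ and all solutions. If there is none, we obtain $\eps_k\to0$ and corresponding solutions $u_k$ with
\begin{equation}\label{contra2}
E(u_k;0)=1,\qquad\cD_k:=\cD(u_k;0,k\tau)=o(\eps_k).
\end{equation}
Below, $Q$ and $\Sigma$ refer to $\eps=\eps_k$. Any weak limit of $u_k$ solves the undamped equation and has $\st(\dot u)=0$ in a fixed ball for $t>0$, so it is zero. The proof of Lemma~\ref{comp}(i) is uniform in $\eps$, so its conclusions hold for $u_k$. Moreover $\|\nabla\dot u_k\|^2_{L^2(Q_T)}\le C\cD_k$ for fixed $T$ and large $k$. In case (B) this is Korn's inequality for functions vanishing on $\partial\Omega$.

Choose compact intervals $J\subset\operatorname{int}J'$ and $J'\subset(0,T)$, with $|J|>T_0$ and $\dot h\ne0$ on $J'$. Let $J_0$ be the component of $J'\setminus J$ on which $h$ is larger. Define $\bar u_k$ as in \eqref{avg}, with $\psi$ supported in the interior of $J_0$. A point which lies in $\overline{\omega(t)}$ for some $t\in J$ remains in the patch at all times between $t$ and $J_0$, and throughout $J_0$. So \eqref{stay} applies to it.

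Split $\bar u_k=\bar u_{k,1}+\bar u_{k,2}$ in $H^1_0(\Omega)$ according to the two terms on the right of \eqref{avg}. Then $\|\bar u_{k,2}\|^2_{H^1}\le C\cD_k$. Also $\bar u_{k,1}\to0$ in $H^1_0(\Omega)$, and by interior regularity in $H^2$ of a fixed neighbourhood of $\Gamma$. The edge sweeps a layer $S_k$ of thickness $O(\eps_k)$ around $\Gamma$, and therefore
\[
\int_{S_k}|\nabla\bar u_k|^2\le\eps_k\,o(1)+C\cD_k=o(\eps_k).
\]
On $J$ we have $|V|\ge c\eps_k$, and each point is crossed at most once. So \eqref{area}, \eqref{stay} and \eqref{contra2} give
\begin{equation}\label{small}
\int_{\Sigma_J}\big(|\nabla u_k^-|^2+|j_{u_k}|^2\big)\le\frac C{\eps_k}\Big(\int_{S_k}|\nabla\bar u_k|^2+\cD_k\Big)\longrightarrow0 .
\end{equation}

By \eqref{stay} again, $u_k(t)\to0$ in $H^1(\omega(t))$ for every $t\in J$. After extraction, $\dot u_k(s)\to0$ in $L^2(\omega(s))$ for almost every $s\in J$. Choose such an $s$ for which $I=(s,\max J)$ is longer than $T_0$. As in the proof of Theorem~\ref{crit}, take clamped solutions $w_k$ such that $z_k=u_k-w_k$ satisfies $E(z_k;s)\to0$.

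Since $V$ does not vanish on $J'$, we may use \eqref{key} on $I$ with the constant $\kappa=c_*/2$ and with $|X|\le c_*/2$. For large $k$ we have $\kappa-V\ge c_*/4$, so the term in $|j_z|$ on the right can be absorbed. By \eqref{clamp}, \eqref{small}, the convergence of $\dot u_k^-$ and Gronwall's lemma, $\int_{\Sigma_I}|j_{z_k}|^2\to0$. Together with \eqref{small}, this gives $\int_{\Sigma_I}|\partial_nw_k|^2\to0$. Lemma~\ref{obs} yields $E(w_k;s)\to0$. Hence $E(u_k;s)\to0$, which contradicts \eqref{contra2}.
\end{proof}

We finish by showing that the time scale $1/\eps$ in Theorem~\ref{slow} is optimal. More precisely, there is $C$ such that, for all small $\eps$ and all $T>0$,
\begin{equation}\label{opt}
\sup_{u\ne0}\frac{E(u;T)}{E(u;0)}\ge1-C\eps(1+T).
\end{equation}
Take clamped solutions $w_k$ with $E(w_k;0)=1$ whose data tend weakly to zero. By \eqref{clamp},
\[
\sup_{[0,T]}E(w_k;\cdot)\le1+C_1\eps(1+T)\sup_{[0,T]}E(w_k;\cdot).
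\]
We may suppose that $C_1\eps(1+T)\le\frac12$, since otherwise \eqref{opt} is trivial for $C\ge2C_1$. Then $E(w_k;\cdot)\le2$ on $[0,T]$, and \eqref{clamp} gives $\int_{\Sigma_T}|V||\partial_nw_k|^2\le C\eps(1+T)$. Inserting this in \eqref{upper} proves \eqref{opt}. Consequently, under the hypotheses of Theorem~\ref{slow}, the time needed to halve the energy of every solution lies between two positive multiples of $1/\eps$.

\end{document}
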